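# Inference for multitype branching processes with a seed bank from presence–absence data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multitype branching processes with immigration whose hidden types are dormant and do not reproduce. One bit is recorded each year, without error: whether any individual is above ground. The offspring, immigration and initial distributions have no parametric form. Under a non-resonance condition on the dormancy matrix and some non-degeneracy conditions, we prove that these records identify the dynamics carried by the persistent seed bank, up to a linear change of coordinates. When the dormancy matrix is invertible, this is the whole reproduction mechanism of the viable seeds, including the number of types. When all new seeds are of one kind, the joint law of dormancy time and viable offspring number is identified. On compact nonparametric classes of such models, maximum likelihood from $K$ populations followed for about $c\log\log K$ years estimates the persistent dynamics at rate $K^{-1/2}$, up to a power of $\log K$. Surveys of length $o(\log\log K)$ cannot guarantee any polynomial rate. Examples show that identifiability can fail without a seed bank, and at a resonance.

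*AMS subject classifications:* Primary 62M05, 60J80; secondary 62G20, 92D40.

*Keywords:* Identifiability, incomplete data, multitype branching processes, seed bank, nonparametric inference.

## 1. Introduction

Many plants spend most of their life as seeds in the soil, where they cannot be censused. The roles of reproduction, dormancy and immigration in their persistence have to be inferred from what appears above ground. For small populations, branching processes give a natural description of these three mechanisms.

This work starts from Larédo, David and Garnier (2009). They model feral oilseed rape by a five-type branching process with immigration, in which two types of seeds are hidden and many populations are followed for a few years. Assuming Poisson distributions and exact counts of the visible stages, they determine the identifiable parameters and estimate them at the parametric rate. Their underlying question is which demographic mechanisms can be recovered from the data that a field survey is able to collect. Many surveys collect much less than counts: they only note whether the species is present.

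Inference for multitype branching processes is well understood when the offspring of each type are observed (Maaouia and Touati, 2005). Results for incomplete observations rely on thinned or pooled counts and concern finitely many parameters (Kvitkovičová and Panaretos, 2011; Baldassarri, Mandjes and Wang, 2026). In ecology, seed banks are inferred from presence–absence data with hidden Markov models in which the bank has finitely many states (Fréville et al., 2013; Pluntz et al., 2018). Abundance and demographic rates are also fitted to repeated detection records under parametric assumptions (Royle and Nichols, 2003; Rossman et al., 2016). We know of no earlier result that recovers arbitrary offspring distributions of hidden types from such records.

A presence does not say whether one plant or many were there, and without a seed bank this information is indeed lost. We show that dormancy restores it. The law of the records is generated by two maps acting on generating functions, and the map associated with an absence is linear, because dormant seeds do not reproduce. We prove that two non-degenerate models with the same records differ by an analytic change of coordinates which intertwines their linear maps. If the eigenvalues are non-resonant, such a change of coordinates is linear.

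Comparing two models through their reachable states and outputs is the method of nonlinear realization theory (Sontag, 1979; Jakubczyk, 1980). The difficulty here is that the inputs are binary, so that only countably many states are reached. For estimation, we need to control an analytic function by its values at a few of these states. Related estimates are known for Cantor sets in the plane (Białas and Volberg, 1993). Our proof borrows from the theory of propagation of smallness the idea of reducing a doubling index from scale to scale (Logunov and Malinnikova, 2018).

Section 2 describes the model and its assumptions. Section 3 contains the identifiability result (Theorem 3.1). It implies that the six seed parameters identified from counts by Larédo et al. are already identified by the presence of rosettes over the years (Corollary 3.1). Section 4 gives the rate of the maximum likelihood estimator (Theorem 4.1) and a lower bound on the number of years (Proposition 4.2). Section 5 examines what happens outside the assumptions. The longer proofs are collected in the Appendix.

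## 2. Model and preliminary results

### 2.1. Dynamics of a population with a seed bank

There are $d$ types of hidden individuals, called seeds. During a year, each seed of type $i$ independently does one of the following.

- It stays dormant and becomes of type $j$, with probability $A_{ij}$.
- It germinates, with probability $b_i$. The resulting plant is visible during that year and leaves a random vector of seeds for the next year, with generating function $G_i$.
- It dies.

The seeds present at the start of year 0 have generating function $\nu$. At the start of every later year, an independent vector of immigrant seeds with generating function $\mu$ is added. Let $Y_t$ be the number of plants in year $t$. We observe
$$X_t=\mathbf 1\{Y_t>0\},\qquad t=0,1,\dots$$

Seeds that never germinate have no effect on $(Y_t)$, so we keep only the others, called *viable*. Let $\omega_i$ be the probability that a seed of type $i$ is viable, and discard the types with $\omega_i=0$. Removing the other seeds replaces $A_{ij}$ by $A_{ij}\omega_j/\omega_i$ and $b_i$ by $b_i/\omega_i$. It also replaces each argument $x_j$ of $G_i,\mu,\nu$ by $1-\omega_j+\omega_jx_j$. From now on, therefore,
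$$b=\mathbf 1-A\mathbf 1,\qquad \rho(A)<1,$$
where $\mathbf 1$ is the vector of ones and $\rho$ is the spectral radius. A model is a parameter $\theta=(A,G_1,\dots,G_d,\mu,\nu)$.

### 2.2. Notations and assumptions

For $s\in[0,1]$, set
$$B(x)=(b_iG_i(x))_{i\le d},\qquad f_s(x)=Ax+sB(x),\qquad f=f_1 .$$
For a word $w=s_0\cdots s_{n-1}$ of length $|w|=n$, define
$$f_w=f_{s_0}\circ\cdots\circ f_{s_{n-1}},\qquad x(w)=f_w(\mathbf 1),\qquad P(w)=\mathbb E\prod_{t<n}s_t^{Y_t}.$$
For the empty word, $f_w$ is the identity and $P(w)=1$. If $w$ is binary, $P(w)$ is the probability of absence in all the years marked 0. Hence the law of $(X_t)$ is equivalent to the values of $P$ on binary words. For a letter $s$ and a word $u$, set
$$H_{su}(x)=\frac{\nu(f_{su}(x))\,\mu(f_u(x))}{\nu(f_u(x))}. \tag{2.1}$$

Let $E$ be the range of $A^d$, and let $\Pi$ be the projection on $E$ along the kernel of $A^d$. Write $J=Df(0)$. Its entry $J_{ij}$ is the probability that a seed of type $i$ is replaced a year later by exactly one seed, which is of type $j$. The *persistent dynamics* consists of the vector $\Pi\mathbf 1$ and the maps
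$$L=A|_E,\qquad g=\Pi\circ f|_E,$$
where $g$ is considered near 0. We set $M=Dg(0)=\Pi J|_E$. The map $L$ is invertible, and $A^k=L^k\Pi$ for $k\ge d$. If $A$ is invertible, then $L=A$ and $g=f$, so the persistent dynamics is the whole reproduction mechanism.

**Assumption 1.** $\rho(A)>0$, and $\nu(0),\mu(0),G_1(0),\dots,G_d(0)$ are positive.

**Assumption 2.** The eigenvalues of $L$ are *non-resonant*: none of them is a product of two or more of them, repetitions being allowed.

**Assumption 3.** $M$ is invertible, $M\neq L$, and no subspace of $E$ other than $\{0\}$ and $E$ is invariant under both $L$ and $M$.

**Assumption 4.** For some nonempty binary word $w$, the restriction of $H_w$ to $E$ is not constant near 0.

A model satisfying (A1)–(A4) is called *regular*. No moment or criticality condition is imposed.

The first part of (A1) says that dormancy has no deterministic upper limit. The second part is automatic if all $\omega_i<1$. Assumptions (A2) and (A3) concern only the matrices $A$ and $J$, and hold for Lebesgue-almost every pair. Assumption (A4) says that the bank leaves a trace in the records, as the next proposition makes precise.

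### 2.3. Preliminary results

**Proposition 2.1.** *Assume (A1). For every letter $s$ and all words $u,v$,*
$$H_{su}(x(v))=\frac{P(suv)}{P(uv)},\qquad H_{suv}=H_{su}\circ f_v,\qquad P(v)\ge\nu(0)\mu(0)^{|v|}. \tag{2.2}$$
*All the functions $H_w$ are holomorphic on the polydisc of radius $\nu(0)/2$. If (A4) fails, then conditionally on absence during any given $d$ consecutive years, the earlier and later records are independent.*

For the usual seed bank with a single decay rate, regularity is easy to check.

**Proposition 2.2.** *Assume (A1), $\dim E=1$ and $\mu\not\equiv1$. If neither $A^d$ nor $J-A$ has a zero row, the model is regular.*

Both proofs are in Appendix A.1.

## 3. Identifiability for presence–absence observations

### 3.1. General models

Primes refer to a second model, and derivatives are denoted by $D$.

A model has *one kind of seed* if $G_i(x)=\gamma_i(\beta x)$ for a probability row vector $\beta$ and generating functions $\gamma_i$ of one variable. This means that new seeds receive independent types with law $\beta$. In that case, set
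$$\Gamma_j(z)=\sum_i(\beta A^j)_i\,b_i\,\gamma_i(z),\qquad j\ge0 .$$
The coefficient of $z^l$ in $\Gamma_j$ is the probability that a new viable seed stays dormant for $j$ years and then gives a plant with $l$ viable seeds.

**Theorem 3.1.** *Let $\theta$ and $\theta'$ be regular models, with any numbers of types, under which $(X_t)_{t\ge0}$ has the same law.*

1. *There is a linear isomorphism $T:E\to E'$ such that*
$$TL=L'T,\qquad T\Pi\mathbf 1=\Pi'\mathbf 1,\qquad T\circ g=g'\circ T\ \text{ near }0. \tag{3.1}$$
2. *If $A$ and $A'$ are invertible, then $d=d'$ and $x'(w)=Tx(w)$ for every word with letters in $[0,1]$. Suppose in addition either that $\nu=\mu$ and $\nu'=\mu'$, or that both immigration vectors have independent Poisson coordinates. Then the count process $(Y_t)_{t\ge0}$ has the same law under both models.*
3. *If both models have one kind of seed, then $\Gamma_j=\Gamma'_j$ for all $j\geq0$.*

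The condition $\nu=\mu$ describes a site that is empty until the immigrants of year 0 arrive.

**Remark 3.1.** In the invertible case, exact counts would not remove $T$. If $Tf_s=f'_s\circ T$, $T\mathbf 1=\mathbf 1$, $\mu=\mu'\circ T$ and $\nu=\nu'\circ T$, then the count laws agree by (2.2). Structural knowledge can remove it. For example, if $A$ and $A'$ are diagonal with distinct entries, (3.1) forces $T$ to be a permutation. Every offspring distribution is then identified up to the labelling of types.

The proof of Theorem 3.1 occupies Appendices A.2 and A.3.

### 3.2. The oilseed rape model

In the model of Larédo et al. (2009), an old seed stays in the bank with probability $a_1$ and germinates with probability $b_1$. A new seed enters the bank with probability $a_2$ and germinates with probability $b_2$. These are their $a,b,a',b'$, defined before non-viable seeds are removed. A rosette matures with probability $\pi$ (their $cd$), and then sheds new seeds with generating function $G$. Immigrants are new seeds. Set $r=a_2b_1/b_2$.

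**Corollary 3.1.** *Consider the models of this form in which $a_1,b_1,a_2,b_2,\pi$ are positive, $a_1+b_1<1$, and neither the offspring nor the immigration distribution is concentrated at 0. The law of the presence–absence sequence of rosettes determines*
$$a_1,\qquad r,\qquad z\mapsto 1-\pi+\pi G(1-b_2+b_2z).$$
*Within the submodel where offspring and immigration are Poisson with means $m$ and $u$, and the initial numbers of old and new seeds are independent Poisson variables with means $\sigma$ and $\tau$, it also determines $\pi$, $b_2m$ and $b_2u$. If moreover $a_1\ne r$, it determines $b_1\sigma$ and $b_2\tau$.*

The vector $(a_1,r,b_2m,b_2u,b_1\sigma,b_2\tau)$ is the one that Larédo et al. identify from four years of counts in their Theorem 4.2, under the same condition $a_1\neq r$. The corollary is proved in Appendix A.4.

## 4. Likelihood and nonparametric inference

### 4.1. Statistical framework

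We observe $X_0,\dots,X_{n-1}$ in $K$ independent populations with the same parameter $\theta\in\Theta$. Models converge when their matrices converge and their distributions converge in total variation.

**Assumption 5.** $\Theta$ is a compact set of regular models, on which $d$ and $\dim E$ are constant.

For fixed $d$ and $\dim E$, regularity is an open condition. So $\Theta$ may be a small closed neighbourhood of any regular model with finite means, restricted only by a bound on the means. Such a class is infinite-dimensional.

The probability of each record of length $n$ is obtained from at most $2^n$ values of $P$ by inclusion–exclusion, and is continuous in $\theta$. Let $\hat\theta_K$ be any maximizer of the likelihood over $\Theta$. In view of (3.1), we measure errors by
$$\Delta_q(\theta,\theta')=\inf_T\Big\{\|T^{-1}L'T-L\|+|T^{-1}\Pi'\mathbf 1-\Pi\mathbf 1|+\sum_{l=0}^q\|D^l(T^{-1}g'\circ T-g)(0)\|\Big\}.$$
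The infimum is over linear isomorphisms $T:E\to E'$, and the norms are Euclidean. When $A$ is invertible, $\Delta_q$ compares, up to $T$, the dormancy matrices and all probabilities of germinating and leaving a given vector of at most $q$ seeds.

### 4.2. Study of the maximum likelihood estimator

**Theorem 4.1.** *Assume (A5). There is $c_0>0$ with the following property. Let $c\ge c_0$ and $n=\lceil c\log\log K\rceil$. For every $q$ there is a constant $C$ such that*
$$\sup_{\theta\in\Theta}\mathbb P_\theta\Big(\Delta_q(\theta,\hat\theta_K)>\frac{(\log K)^C}{\sqrt K}\Big)\longrightarrow0\qquad\text{as }K\to\infty .$$

In the oilseed rape model, $L$ is multiplication by $a_1$. On compact classes, the annual survival in the bank is thus estimated at an almost parametric rate, without counts and without any Poisson assumption.

The theorem follows from a deterministic stability estimate, proved in Appendices A.5 and A.6.

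**Proposition 4.1.** *Assume (A5). There is $c_0>0$, and for every $q$ there are $C,\delta_0>0$, such that the following holds for $0<\delta\le\delta_0$ and $\theta,\theta'\in\Theta$. If $|P(w)-P'(w)|\le\delta$ for all binary words of length at most $c_0\log\log(1/\delta)$, then*
$$\Delta_q(\theta,\theta')\le\delta\,(\log(1/\delta))^C .$$

*Proof of Theorem 4.1.* Let $p_\theta$ be the law of $(X_0,\dots,X_{n-1})$, let $\hat p$ be the empirical law, and let $\chi^2$ be the chi-square divergence of $\hat p$ from $p_\theta$. Then $\mathbb E_\theta\chi^2\le2^n/K$. By the definition of $\hat\theta_K$, the Kullback–Leibler divergences satisfy
$$\mathcal K(\hat p,p_{\hat\theta_K})\le\mathcal K(\hat p,p_\theta)\le\chi^2 .$$
By Pinsker's inequality, the total variation distance between $p_{\hat\theta_K}$ and $p_\theta$ is at most $\sqrt{2\chi^2}$.

Take $\delta=K^{-1/2}(\log K)^c$. Since $2^n/K=o(\delta^2)$, this distance is at most $\delta$ with probability tending to 1, uniformly in $\theta$. For large $K$ we have $n\ge c_0\log\log(1/\delta)$, and Proposition 4.1 applies. ∎

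### 4.3. The number of years

The order $\log\log K$ cannot be lowered, even with one type and known dormancy and immigration.

**Proposition 4.2.** *Let $\Theta$ consist of the models with $d=1$, $A=1/2$, $\nu=\mu$ Poisson of mean 1, and offspring probabilities $G\{l\}\in[2^{-l-2},3\cdot2^{-l-2}]$ for $l\ge0$. This class satisfies (A5). For every $n\geq1$, it contains two models with the same law of $(X_0,\dots,X_{n-1})$ and*
$$|G(0)-G'(0)|\ge2^{-(n+1)2^n}.$$
*Consequently, if $n\le(1-\varepsilon)\log_2\log K$ for some $\varepsilon>0$, no estimator of $G(0)$ has a polynomial rate in $K$ uniformly on $\Theta$.*

On this class, $|G(0)-G'(0)|\le2\Delta_0(\theta,\theta')$, so the bound applies to the loss of Theorem 4.1. The proof is in Appendix A.7.

## 5. Departures from the assumptions

**Proposition 5.1.** *In each of the following situations, there are two models with the same law of $(X_t)$ and different laws of $(Y_t)$.*

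1. *No seed bank: in both models $d=1$, $A=0$ and $\nu=\mu$.*
2. *Resonance: in both models $A=\operatorname{diag}(a,a^2)$ with $0<a<1$, $\nu=\mu$, and (A1), (A3), (A4) hold.*
3. *Free initial and immigration distributions: both models are regular, with $d=1$ and the same $A$ and $G$.*

The first two examples show that the condition $\rho(A)>0$ and Assumption (A2) cannot be dropped. The third explains the additional hypothesis in the last statement of Theorem 3.1(2). They are constructed in Appendix A.8.

**Remark 5.1.** Our proofs require that no reproduction occurs in a year recorded as an absence. They do not cover missed plants or hidden fertile stages. The constants in Theorem 4.1 come from compactness arguments, and we do not know the best power of $\log K$. Since the argument uses runs of absences, it is mainly relevant to small populations with intermittent presence.

## Appendix A

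### A.1. Proof of Propositions 2.1 and 2.2

Conditioning on the first year shows that $x_i(w)$ is the value of $P(w)$ for one initial seed of type $i$ and no immigration. By independence,
$$P(s_0\cdots s_{n-1})=\nu(x(s_0\cdots s_{n-1}))\prod_{t=1}^{n-1}\mu(x(s_t\cdots s_{n-1})). \tag{A.1}$$
This gives (2.2).

The numerator and denominator of (2.1) are power series with nonnegative coefficients of sum at most 1. The denominator has constant term at least $\nu(0)$, so its modulus is at least $\nu(0)/2$ on the stated polydisc.

Suppose that (A4) fails. For $x\in E\cap[0,1]^d$ and binary $w$, the function $t\mapsto H_w(tx)$ is analytic on $[0,1)$ and continuous on $[0,1]$, hence constant. Since $x(0^dv)\in E$, (2.2) gives $P(u0^dv)=c_uP(0^dv)$ for all binary $u,v$, where $c_u$ does not depend on $v$. This factorization gives the stated conditional independence.

Now take the hypotheses of Proposition 2.2. Assumption (A2) is immediate. The vector $y=A^d\mathbf 1$ is positive, spans $E$, and satisfies $Ay=\rho y$ with $\rho=\rho(A)$. Moreover $Jy\ge\rho_1y$ for some $\rho_1>\rho$. Since $\Pi=\rho^{-d}A^d$ is nonnegative, $M\ge\rho_1$, which gives (A3).

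Suppose that $H_0$ and $H_1$ are constant on $E$ near 0. Then, for some positive constants $c_1,c_2$,
$$\nu(f(ty))=c_1\nu(\rho ty),\qquad \nu(\rho ty)\mu(ty)=c_2\nu(ty).$$
Write $\nu(ty)=\sum\nu_lt^l$. All coefficients are nonnegative, so the first identity gives $\nu_l\rho_1^l\le c_1\nu_l\rho^l$. Hence $\nu(ty)$ is a polynomial. As $\mu(ty)$ is not constant, the left side of the second identity then contains a term of higher degree than the right side. This contradiction proves (A4). ∎

### A.2. Reachable states and local coordinates

We use two facts on non-resonance.

**(N)** Let $L_1,L_2$ be linear maps whose eigenvalues all belong to one non-resonant set. On homogeneous polynomial maps of degree $l\ge2$, the operator $Q\mapsto Q\circ L_1-L_2Q$ is invertible. Indeed, each of its eigenvalues is a product of $l$ eigenvalues of $L_1$ minus an eigenvalue of $L_2$. In particular, a holomorphic germ $h$ with $h(0)=0$ and $h\circ L_1=L_2h$ is linear.

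**(P)** *Poincaré's theorem* (Arnold, 1988, §25). If the eigenvalues of a holomorphic germ at a fixed point are non-resonant and have moduli in $(0,1)$, then the germ is holomorphically conjugate to its differential.

**Lemma A.1.** *Let $L$ be an invertible linear map of a finite-dimensional complex normed space, with $\|L\|<1$. Let $\Omega$ be an open ball centred at 0. Set $\psi_0=L$, and let $\psi_1:\Omega\to\Omega$ be holomorphic with everywhere invertible differential. Denote by $\psi_v$ the composition along a binary word $v$. Let $R$ be the set of all points $\psi_v(0)$, and let $W$ be its Zariski closure.*

*(a) A holomorphic germ at 0 that vanishes on $R$ vanishes on $W$.*

*(b) $LW=W$, and each $\psi_v$ maps a neighbourhood of 0 in $W$ into $W$. The variety $W$ is irreducible and smooth at 0.*

*(c) If the eigenvalues of $L$ are non-resonant, then $W$ is a linear subspace.*

*Proof.* (a) Use Jordan coordinates, with eigenvalues $\lambda_i$. Write the germ as $F=\sum_\zeta F_\zeta$, where $F_\zeta$ collects the Taylor monomials $x^\alpha$ with $\lambda^\alpha=\zeta$. Since $0<|\lambda_i|<1$, each $F_\zeta$ is a polynomial. For $y\in R$ and $n\geq0$, we have $F_\zeta(L^ny)=\zeta^np_\zeta(n)$ with $p_\zeta$ a polynomial.

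Fix $\varepsilon>0$, and choose $l$ with $\|L\|^l<\varepsilon$. The Taylor remainder of order $l$ at $L^ny$ is $o(\varepsilon^n)$. So is each of the finitely many lower terms with $|\lambda^\alpha|<\varepsilon$. Since $F(L^ny)=0$ for large $n$,
$$\sum_{|\zeta|\ge\varepsilon}\zeta^np_\zeta(n)=o(\varepsilon^n).$$
A finite exponential polynomial with this property has all its coefficients zero. As $\varepsilon$ is arbitrary, $F_\zeta(y)=p_\zeta(0)=0$ for every $\zeta$. Thus every $F_\zeta$ vanishes on $R$, hence on $W$, and so does $F$ near 0.

(b) The varieties $L^nW$ decrease, so they stabilize, and $LW=W$. Each irreducible component of $W$ is therefore invariant under a power of $L$, and so contains 0. Hence the germ of $W$ at 0 has dimension $\dim W$.

If a polynomial $Q$ vanishes on $W$, then $Q\circ\psi_v$ vanishes on $R$. By (a), $\psi_v$ maps the germ of $W$ at 0 into $W$.

Since $R$ is Zariski dense, some $\psi_v(0)$ is a smooth point of $W$. The local biholomorphism $\psi_v$ then embeds the germ of $W$ at 0 in a smooth germ of dimension at most $\dim W$. By dimension, the image is this whole smooth germ. So $W$ is smooth at 0. It is irreducible because all its components contain 0.

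(c) Let $V$ be the tangent space of $W$ at 0. It is invariant under $L$. Parametrize $W$ near 0 by a map $\chi$ on $V$ with $\chi(\xi)=\xi+O(|\xi|^2)$. Suppose that $\chi$ is not identically zero modulo $V$, and let $Q$ be its first nonzero homogeneous term modulo $V$. Its degree is at least 2. The identity $L\chi(\xi)=\chi(L\xi+O(|\xi|^2))$ gives $Q\circ L=\tilde LQ$, where $\tilde L$ is the quotient map induced by $L$. This contradicts (N). Hence $W$ and $V$ coincide near 0, and $W=V$ by irreducibility. ∎

We now fix a regular model and complexify $E$. Choose a real Euclidean norm with $\|L\|<1$, extend it to a Hermitian norm, and fix $\lambda\in(\|L\|,1)$. Let $\Omega\subset E$ be any ball centred at 0 that lies in the polydisc of Proposition 2.1 and on which $Dg$ is invertible. Let $k\ge d$ be any integer such that $A^k$ maps the closed unit polydisc into $\lambda\Omega$. Set
$$\psi_0=L,\qquad\psi_1=L^kg . \tag{A.2}$$
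Both maps send $\Omega$ into $\lambda\Omega$. Also $\psi_v=f_{\tilde v}$ on $\Omega$, where $\tilde v$ is obtained from $v$ by replacing each 1 by $0^k1$.

**Lemma A.2.** *For the system (A.2), the following hold.*

*(a) $W=E$. In particular, no nonzero holomorphic germ at 0 vanishes on $R$.*

*(b) There are binary words $w_1,\dots,w_p$, with $p=\dim E$, such that $H=(H_{w_1},\dots,H_{w_p})|_E$ has invertible differential at 0.*

*Proof.* (a) By Lemma A.1, $W$ is a linear subspace invariant under $L$ and under $D\psi_1(0)=L^kM$, hence under $M$. It is spanned by the real points of $R$.

We have $\sum_{j\ge k}A^jb=A^k\mathbf 1\ne0$, so $A^kb\neq0$. By (A1), $f(0)\ge\varepsilon b$ for some $\varepsilon>0$. Therefore $\psi_1(0)=A^kf(0)\ne0$, and (A3) gives $W=E$.

(b) All functions are restricted to $E$ and all words are binary. Let $l$ be the maximum over $\xi\in\Omega$ of the rank of the family $\{DH_w(\xi)\}_w$. By (A4), $l\ge1$. By (a), a nonzero minor of order $l$ cannot vanish on $R$, so the rank is $l$ at some point $\psi_v(0)$. Since $H_w\circ\psi_v=H_{w\tilde v}$ and $D\psi_v(0)$ is invertible, the rank at 0 is also $l$.

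Choose $H=(H_{w_1},\dots,H_{w_l})$ of rank $l$ at 0. On a fixed neighbourhood of 0, every $H_w$ is a holomorphic function of $H$. In particular, $H\circ L=\chi\circ H$ for a germ $\chi$ fixing $H(0)$. Its differential $L_2$ satisfies $DH(0)L=L_2DH(0)$, so the eigenvalues of $L_2$ are among those of $L$.

By (P), there is a local biholomorphism $\Phi$ with $\Phi(H(0))=0$ and $\Phi\circ\chi=L_2\Phi$. By (N), $\Phi\circ H$ is linear. Thus $\ker DH(\xi)$ is a fixed subspace $V$ for all $\xi$ near 0. It is the complexification of a real subspace, it satisfies $LV=V$, and every $DH_w(0)$ vanishes on it.

For large $j$, the point $L^jg(0)$ lies in this neighbourhood, and the coordinates of $H\circ L^jg$ are among the $H_w$. Hence $L^jMV\subset V$, so $MV\subset V$. Since $l\ge1$, we have $V\neq E$. By (A3), $V=\{0\}$ and $l=p$. ∎

### A.3. Proof of Theorem 3.1

*Part 1.* Form the systems (A.2) for both models with the same $k$. Apply Lemma A.1(a,b) to their product, using the maximum of the two norms, and call the resulting variety $W\subset E\times E'$. By (2.2),
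$$H_w(x(v))=H'_w(x'(v))\quad\text{for all binary }w\neq\emptyset\text{ and }v. \tag{A.3}$$
Since $x(\tilde v0^n)\to\psi_v(0)$, and likewise in the second model, the function $H_w(\xi)-H'_w(\xi')$ vanishes on the joint orbit of 0. It therefore vanishes on $W$ near 0.

Every tangent vector $(\xi,\xi')$ of $W$ at 0 thus satisfies $DH_w(0)\xi=DH'_w(0)\xi'$ for all $w$. By Lemma A.2(b), both projections are injective on this tangent space. By Lemma A.2(a), both projections of $W$ are Zariski dense. Hence
$$\max(\dim E,\dim E')\le\dim W\le\min(\dim E,\dim E').$$
As $W$ is smooth at 0, it is locally the graph of a biholomorphic germ $h$ with $h(0)=0$.

The invariance of $W$ gives $h\circ L=L'h$. So $L$ and $L'$ have the same eigenvalues, and (N) shows that $h$ is a linear map $T$. By irreducibility, $W$ is the whole graph of $T$. The map $T$ is real, since its graph is spanned by real points. Lemma A.1(b) gives $TL^kg=L'^kg'\circ T$, and hence $T\circ g=g'\circ T$, near 0. We have also shown that, near 0 in $E$,
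$$H_w=H'_w\circ T\quad\text{for all binary }w\ne\emptyset. \tag{A.4}$$

Let $H'$ be given by Lemma A.2(b) for $\theta'$. For a binary word $v$ and large $j$, (A.3) and (A.4) give $H'(A'^jx'(v))=H'(TA^jx(v))$. Since $H'$ is injective near 0,
$$\Pi'x'(v)=T\Pi x(v). \tag{A.5}$$
The empty word gives the remaining identity in (3.1).

*Part 2.* Here $\Pi$ and $\Pi'$ are identities, so $d=d'$. Since $f_s=(1-s)A+sf$, (3.1) gives $Tf_s=f'_s\circ T$ near 0 for every $s\in[0,1]$. Let
$$\mathcal D=\{x\in[0,1]^d:Tx\in[0,1]^d\}.$$
By analytic continuation along the segments $[0,x]$, this identity and (A.4) hold on $\mathcal D$. Thus $f_s(\mathcal D)\subset\mathcal D$. As $T\mathbf 1=\mathbf 1$, induction gives $x(w)\in\mathcal D$ and $x'(w)=Tx(w)$ for every word.

If $\nu=\mu$ and $\nu'=\mu'$, then $H_0=\mu\circ A$ and $H'_0=\mu'\circ A'$. So (A.4) gives $\mu=\mu'\circ T$ near 0, hence on $\mathcal D$. By (A.1), $P=P'$ on all words.

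In the Poisson case, set $U=\log\nu-\log(\nu'\circ T)$. By (A.4) for $w=0$,
$$U(x)-U(Ax)=\log\mu(x)-\log\mu'(Tx),$$
which is affine. Each homogeneous term of $U$ of degree at least 2 is therefore invariant under $A$, and vanishes because $\rho(A)<1$. So $U$ is affine near 0 and on $\mathcal D$. For $x\in\mathcal D$,
$$\log H_s(x)-\log H'_s(Tx)=U(f_s(x))-U(Ax).$$
The right side is affine in $s$, and the left side vanishes at $s=0$ and $s=1$. Hence both vanish for all $s$, and (2.2) gives $P=P'$ on all words.

*Part 3.* Write $B(x)=\mathcal B(\beta x)$ and $z(v)=\beta x(v)$. By (A3), the map $M-L=\Pi\,D\mathcal B(0)\,\beta|_E$ has rank one, and so does $M'-L'$. Since $T(M-L)=(M'-L')T$, we have $\beta'T=c\beta$ on $E$ for some $c\ne0$.

For large $j$, the numbers $\beta A^j\mathbf 1$ and $\beta'A'^j\mathbf 1=c\beta A^j\mathbf 1$ are positive, because $\beta|_E$ and $\beta'|_{E'}$ are nonzero. So $c>0$. Exchanging the models if necessary, assume $c\le1$. Then (3.1) gives $T\Pi\mathcal B(z)=\Pi'\mathcal B'(cz)$ near 0, hence on $[0,1]$.

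For binary $v$, we have $x(1v)-x(0v)=\mathcal B(z(v))$. Thus (A.5) yields
$$\Pi'\mathcal B'(z'(v))=\Pi'\mathcal B'(cz(v)).$$
The map $A'^{d'}\mathcal B'=L'^{d'}\Pi'\mathcal B'$ is nonconstant and has nonnegative coefficients, so it is injective on $[0,1]$. Therefore $z'(v)=cz(v)$, and the empty word gives $c=1$.

Finally,
$$\Gamma_j(z(v))=z(0^j1v)-z(0^{j+1}v)=\Gamma'_j(z(v)).$$
The points $z(0^n)=\beta A^n\mathbf 1$ are positive and tend to 0. The identity theorem gives $\Gamma_j=\Gamma'_j$. ∎

### A.4. Proof of Corollary 3.1

The viability probabilities are
$$\omega_1=\frac{b_1}{1-a_1},\qquad\omega_2=b_2+a_2\omega_1=b_2\Big(1+\frac r{1-a_1}\Big).$$
Both lie in $(0,1)$. After removal of the non-viable seeds,
$$A=\begin{pmatrix}a_1&0\\ \alpha&0\end{pmatrix},\qquad\alpha=\frac r{1-a_1+r}.$$
There is one kind of seed, with $\beta=(0,1)$ and $\gamma_1=\gamma_2=\gamma$, where $\gamma(z)=1-\pi+\pi G(1-\omega_2+\omega_2z)$. Since $D\gamma(0)>0$, Proposition 2.2 shows that the model is regular.

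By Theorem 3.1(3), the records determine $\Gamma_0=(1-\alpha)\gamma$ and $\Gamma_1=\alpha(1-a_1)\gamma$. They therefore determine $\alpha,a_1,\gamma$, and then $r$ and $b_2/\omega_2$. This proves the first statement.

In the Poisson case, the function $1-\pi+\pi e^{-b_2m(1-z)}$ determines $\pi$ and $b_2m$. By (A.1), for $n\ge1$,
$$-\log P(0^n)=\sigma\omega_1(1-a_1^n)+\tau\omega_2(1-\alpha a_1^{n-1})+u\omega_2\sum_{j=1}^{n-1}(1-\alpha a_1^{j-1}).$$
The slope as $n\to\infty$ is $u\omega_2$, which gives $b_2u$. After subtracting the last term, we obtain $\sigma\omega_1+\tau\omega_2$ and $a_1\sigma\omega_1+\alpha\tau\omega_2$. This system determines $\sigma\omega_1$ and $\tau\omega_2$ when $\alpha\neq a_1$, that is, when $r\ne a_1$. ∎

### A.5. Propagation of smallness

We use two results on plurisubharmonic functions on the ball $\Omega$.

**(C)** The plurisubharmonic functions $\varphi\le0$ with $\sup_{\lambda\overline\Omega}\varphi\ge-1$ form a compact subset $\mathcal U$ of $L^1_{\rm loc}(\Omega)$ (Hörmander, 1994, Theorems 3.2.12 and 3.2.13).

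**(S)** Let $\varphi\not\equiv-\infty$ be plurisubharmonic. Its Lelong number at $y$ is $\lim_{t\to0}(\sup_{|\xi-y|<t}\varphi)/\log t$. For every $c>0$, the points where this number is at least $c$ form a proper analytic subset of $\Omega$ (Siu, 1974).

**Lemma A.3.** *Consider the system (A.2) of a regular model. There is a constant $N$ with the following property. Let $0<\delta\le1/100$, let $m\ge N\log\log(1/\delta)$ be an integer, and let $\xi_0\in\lambda\Omega$. If $F$ is holomorphic on $\Omega$, $|F|\le1$, and*
$$|F(\psi_v(\xi_0))|\le\delta\quad\text{whenever }|v|\le m,$$
*then $|F|\le2\delta$ on $\psi_v(\Omega)$ whenever $|v|=m$. The same $N$ works for all pairs of holomorphic maps $\Omega\to\lambda\Omega$ that are uniformly close enough to (A.2).*

*Proof.* We first show that there is an integer $\ell$ such that
$$\text{every }\varphi\in\mathcal U\text{ has a word }w\text{ with }1\le|w|\le\ell\text{ and }\sup_{\psi_w(\Omega)}\varphi>-|w|/2. \tag{A.6}$$
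Set $\kappa=\|L^{-1}\|^{-1}$ and fix $\varphi\in\mathcal U$. By (S) and Lemma A.2(a), some point $y=\psi_v(0)$ has Lelong number less than $1/(2\log(1/\kappa))$. For $w=v0^j$, the set $\psi_w(\Omega)$ contains the closure of an open ball $S$ with centre $y$ and radius $c_v\kappa^j$, where $c_v>0$ does not depend on $j$. For large $j$, this gives $\sup_S\varphi>-|w|/2$.

By the submean inequality, the average of $\varphi$ over some smaller ball in $S$ also exceeds $-|w|/2$. So the same pair $(w,S)$ works in an $L^1_{\rm loc}$ neighbourhood of $\varphi$. By (C), finitely many pairs suffice, which proves (A.6). The finitely many inclusions $\overline S\subset\psi_w(\Omega)$ survive small uniform perturbations, because each $\psi_w$ is a local biholomorphism. Hence (A.6) holds with the same $\ell$ for nearby systems.

Now define
$$y_j=-\log\max_{|v|=j}\sup_\Omega|F\circ\psi_v|.$$
This sequence is nonnegative and nondecreasing. Suppose that the conclusion fails, so that $y_m<\log(1/(2\delta))$. Set $\eta_j=y_{j+1}-y_j$ for $j<m$. Then $\eta_0\le\log(1/\delta)$.

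For $j<m$, choose $v$ of length $j$ such that $v0$ or $v1$ attains the maximum defining $y_{j+1}$. The function $F_j=e^{y_j}F\circ\psi_v$ satisfies
$$|F_j|\le1,\qquad\sup_{\lambda\Omega}|F_j|\ge e^{-\eta_j},\qquad|F_j(\xi_0)|\le\tfrac12 .$$
By Montel's theorem and the maximum principle, the first and third properties imply $\sup_{\lambda\Omega}|F_j|\le e^{-\eta}$, where $\eta>0$ depends only on $\Omega$ and $\lambda$. Therefore $\eta_j\ge\eta$ for all $j<m$.

If $j+\ell\le m$, apply (A.6) to $\eta_j^{-1}\log|F_j|\in\mathcal U$. For some $1\le l\le\ell$, this gives
$$y_{j+l}-y_j\le l\eta_j/2.$$
So there is an index $i$ with $j<i<j+\ell$ and $\eta_i\le\eta_j/2$. Starting from $j=0$ and repeating this step $\lfloor m/\ell\rfloor$ times, we get
$$\eta\le2^{-\lfloor m/\ell\rfloor}\log(1/\delta).$$
This is false when $N$ is large enough. ∎

### A.6. Proof of Proposition 4.1

*Reduction to a local statement.* The pairs in $\Theta^2$ with the same law of $(X_t)$ form a compact set $\mathcal Z$. Outside any open neighbourhood of $\mathcal Z$, compactness gives a finite set of binary words on which $\max|P-P'|$ is bounded away from 0. It therefore suffices to prove the proposition, with locally uniform constants, near each $(\theta_*,\theta'_*)\in\mathcal Z$.

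Let $T_*$ be given by Theorem 3.1 for this pair. Since $\dim E$ is constant, the spectral projection $\Pi$ is continuous on $\Theta$. For $(\theta,\theta')$ near $(\theta_*,\theta'_*)$, identify $E_*$ with $E$ through $\Pi$, and with $E'$ through $\Pi'T_*$. By (3.1) and (A.4), both $(L,g,H_w)$ and $(L',g',H'_w)$ are then close to the corresponding objects of $\theta_*$. For each binary $w$, this holds uniformly on a fixed ball.

Take the norm, the number $\lambda$ and the words $w_1,\dots,w_p$ of Appendix A.2 for $\theta_*$. Let $H$ and $H'$ be formed from these words in the two models. Choose a small ball $\Omega$, then a large $k$, and then a small neighbourhood of the pair, so that the following hold with uniform constants.

- $\|L\|,\|L'\|<\lambda$ and $\|L^{-1}\|,\|L'^{-1}\|\le\kappa^{-1}$ for some $\kappa\in(0,1)$.
- $g$ and $g'$ are bounded and Lipschitz on $2\Omega$.
- $H'$ has a Lipschitz inverse on $H'(2\Omega)$, and $h=H'^{-1}\circ H$ maps $\Omega$ into $2\Omega$ and is close to the identity.
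- $A^k$ and $A'^k$ map the closed unit polydisc into $\lambda\Omega$.
- Lemma A.3 applies to the system (A.2) of $\theta$.

The map $T=Dh(0)$ is real and close to the identity.

*Approximate conjugacy at the reachable states.* Set
$$\Lambda=\log(1/\delta),\qquad m=\lceil N\log\Lambda\rceil,\qquad S=\kappa^m\Omega\subset L^m\Omega,\qquad j=k+\Big\lceil m\frac{\log\kappa}{\log\lambda}\Big\rceil .$$
Then $A^j$ maps the closed unit polydisc into $S$. We write $Z\lesssim\delta$ when $|Z|\le\Lambda^C\delta$ for a uniform constant $C$ and all small $\delta$.

Let $n_1=j+1+(k+1)m+k$. Choose $c_0$ so that $n_1+\max_i|w_i|\le c_0\log\Lambda$. This choice does not involve $q$. For binary $v$ with $|v|\le n_1$, the denominators in (2.2) are at least $\Lambda^{-C}$. Hence $H'(x'(v))-H(x(v))\lesssim\delta$. If $v$ also starts with $0^k$, both states lie in $\Omega$, and
$$x'(v)-h(x(v))\lesssim\delta. \tag{A.7}$$

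Consider the uniformly bounded holomorphic maps on $\Omega$
$$\Psi_0=h\circ L-L'h,\qquad\Psi_1=h\circ L^jg-L'^jg'\circ h .$$
Take $\xi_0=A^k\mathbf 1$. For $|v|\le m$, we have $\psi_v(\xi_0)=x(u)$, where $u=\tilde v0^k$ starts with $0^k$. Applying (A.7) to $u$, $0u$ and $0^j1u$ shows that $\Psi_0,\Psi_1\lesssim\delta$ at all these points. Apply Lemma A.3 to their normalized coordinates, with $\Lambda^C\delta$ in place of $\delta$. We obtain
$$\Psi_0,\Psi_1\lesssim\delta\quad\text{on }S. \tag{A.8}$$

*Approximate linearity.* The radius of $S$ is at least $\Lambda^{-C}$. Cauchy's estimates therefore bound any fixed derivative of $\Psi_0$ at 0 in the same way. Since $\Psi_0(0)=(I-L')h(0)$ and $D\Psi_0(0)=TL-L'T$,
$$h(0)\lesssim\delta,\qquad TL-L'T\lesssim\delta. \tag{A.9}$$

Fix $l_0\geq2$ with $\lambda^{l_0}\le\kappa/2$. For $2\le l<l_0$, the homogeneous term $h_l$ of $h$ satisfies $h_l\circ L-L'h_l\lesssim\delta$. By (N) for $\theta_*$, these finitely many operators have uniformly bounded inverses once the neighbourhood of the pair is small enough. So $h_l\lesssim\delta$.

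Let $\chi$ be the sum of the terms of $h$ of degree at least $l_0$. We now have $\chi\circ L-L'\chi\lesssim\delta$ on $S$. The Schwarz lemma gives
$$\sup_S|\chi\circ L-L'\chi|\ge(\kappa-\lambda^{l_0})\sup_S|\chi|\ge\frac\kappa2\sup_S|\chi| .$$
Hence $h-T\lesssim\delta$ on $S$.

*Conclusion.* For $\xi\in S$, the point $L^jg(\xi)$ also lies in $S$. So (A.8) gives
$$TL^jg-L'^jg'\circ T\lesssim\delta\quad\text{on }S.$$
By (A.9), $TL^j-L'^jT\lesssim\delta$. Also $\|L'^{-j}\|\le\Lambda^C$. It follows that $T\circ g-g'\circ T\lesssim\delta$ on $S$. Cauchy's estimates give the same bound for its derivatives at 0 up to order $q$, with an exponent depending on $q$.

Finally, (A.7) for $v=0^j$ gives $L'^j\Pi'\mathbf 1-TL^j\Pi\mathbf 1\lesssim\delta$, and hence $\Pi'\mathbf 1-T\Pi\mathbf 1\lesssim\delta$. Since $T^{-1}$ is uniformly bounded, $\Delta_q(\theta,\theta')\lesssim\delta$. ∎

### A.7. Proof of Proposition 4.2

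The class is closed and tight, hence compact, and its models are regular by Proposition 2.2.

Take $G(z)=1/(2-z)$. Let $z_1,\dots,z_N$ be the distinct values of $x(v)$ for binary words with $|v|<n$. Then $N<2^n$, all $z_i$ lie in $[2^{-(n-1)},1]$, and one of them is 1. Set
$$G'(z)=G(z)+4^{-N-1}\prod_{i=1}^N(z-z_i).$$
The perturbation has degree $N$, vanishes at 1, and has coefficients of modulus at most $2^{-N-2}$. So $G'$ defines a model in $\Theta$.

By induction, $x'(v)=x(v)$ for all binary words with $|v|\le n$. By (A.1), the laws of the first $n$ records agree. Moreover,
$$|G(0)-G'(0)|\ge4^{-N-1}2^{-(n-1)N}\ge2^{-(n+1)2^n}.$$
Under one of the two models, any estimator errs by at least half this amount with probability at least $1/2$. For $n\le(1-\varepsilon)\log_2\log K$, this amount is $K^{-o(1)}$. ∎

### A.8. Proof of Proposition 5.1

*Example 1.* Let $F(x)=e^{x-1}$ and $h(x)=(x+x^2)/2$. Take $G=\nu=\mu=F\circ h$ in the first model. Take $G'=h\circ F$ and $\nu'=\mu'=F$ in the second. For $s\in\{0,1\}$, we have $h\circ f_s=f'_s\circ h$. So $x'(w)=h(x(w))$ for binary words, and the records have the same law by (A.1). The means of $Y_0$ are $3/2$ and 1.

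*Example 2.* Give $x_1$ weight 1 and $x_2$ weight 2. Let $G_1$ and $\nu=\mu$ have positive coefficients exactly on the monomials of weight at most 2. Let $G_2$ have positive coefficients exactly on those of weight at most 4. Choose them so that $J$ is invertible. All entries of $J$ are positive and $H_0=\mu\circ A$, so (A1), (A3) and (A4) hold.

The map $h(x)=(x_1,(1-\varepsilon)x_2+\varepsilon x_1^2)$ fixes $\mathbf 1$ and commutes with $A$. Set
$$f'=h\circ f\circ h^{-1},\qquad\nu'=\mu'=\mu\circ h^{-1}.$$
These polynomials obey the same weight bounds as before. For small $\varepsilon>0$, they therefore define a model of the same form. Again $x'(w)=h(x(w))$ for binary words, so the records have the same law. However, $\mathbb EY_0=D\nu(\mathbf 1)b$, and
$$\mathbb E'Y_0-\mathbb EY_0=-\frac{\varepsilon(1-a)^2}{1-\varepsilon}\,\partial_2\nu(\mathbf 1)\ne0 .$$

*Example 3.* Take $A=a\in(0,1)$ and $f(x)=\alpha x+1-\alpha$, where $\alpha\in(a,1)$ is so close to $a$ that $c=a(1-\alpha)/(\alpha-a)>2$. Then $f(x)+c=(\alpha/a)(ax+c)$. The function
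$$U(x)=\varepsilon\sin\Big(2\pi\,\frac{\log((x+c)/(1+c))}{\log(\alpha/a)}\Big)$$
is holomorphic for $|x|<c$. It satisfies $U(f(x))=U(ax)$ on $[0,1]$, and $U(1)=U(a)=0$. Set
$$\nu(x)=\mu(x)=\frac1{2-x},\qquad\nu'(x)=\nu(x)e^{U(x)},\qquad\mu'(x)=\mu(x)e^{U(x)-U(ax)}.$$
If $e^{U(x)}=\sum c_ix^i$, the coefficient of $x^l$ in $\nu'$ is $2^{-l-1}\sum_{i\le l}c_i2^i$. For small $\varepsilon$ this is positive for every $l$, and the same argument applies to $\mu'$. Both models are regular by Proposition 2.2. They have the same $H_0$ and $H_1$, and hence the same law of records by (2.2). The generating functions $\nu(a+(1-a)s)$ and $\nu'(a+(1-a)s)$ of $Y_0$ differ. ∎

## References

Arnold, V. I. (1988). *Geometrical Methods in the Theory of Ordinary Differential Equations*, 2nd ed. Springer.

Baldassarri, S., Mandjes, M. and Wang, J. (2026). Parameter inference for partially observed branching processes. arXiv:2607.08157.

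Białas, L. and Volberg, A. (1993). Markov's property of the Cantor ternary set. *Studia Math.* **104**, 259–268.

Fréville, H., Choquet, R., Pradel, R. and Cheptou, P.-O. (2013). Inferring seed bank from hidden Markov models: new insights into metapopulation dynamics in plants. *J. Ecol.* **101**, 1572–1580.

Hörmander, L. (1994). *Notions of Convexity*. Birkhäuser.

Jakubczyk, B. (1980). Existence and uniqueness of realizations of nonlinear systems. *SIAM J. Control Optim.* **18**, 455–471.

Kvitkovičová, A. and Panaretos, V. M. (2011). Asymptotic inference for partially observed branching processes. *Adv. Appl. Probab.* **43**, 1166–1190.

Larédo, C., David, O. and Garnier, A. (2009). Inference for partially observed multitype branching processes and ecological applications. arXiv:0902.4520.

Logunov, A. and Malinnikova, E. (2018). Quantitative propagation of smallness for solutions of elliptic equations. In *Proceedings of the International Congress of Mathematicians, Rio de Janeiro*. World Scientific.

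Maaouia, F. and Touati, A. (2005). Identification of multitype branching processes. *Ann. Statist.* **33**, 2655–2694.

Pluntz, M., Le Coz, S., Peyrard, N., Pradel, R., Choquet, R. and Cheptou, P.-O. (2018). A general method for estimating seed dormancy and colonisation in annual plants from the observation of existing flora. *Ecol. Lett.* **21**, 1311–1318.

Rossman, S., Yackulic, C. B., Saunders, S. P., Reid, J., Davis, R. and Zipkin, E. F. (2016). Dynamic N-occupancy models: estimating demographic rates and local abundance from detection–nondetection data. *Ecology* **97**, 3300–3307.

Royle, J. A. and Nichols, J. D. (2003). Estimating abundance from repeated presence–absence data or point counts. *Ecology* **84**, 777–790.

Siu, Y.-T. (1974). Analyticity of sets associated to Lelong numbers and the extension of closed positive currents. *Invent. Math.* **27**, 53–156.

Sontag, E. D. (1979). *Polynomial Response Maps*. Springer.
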